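# Polynomially Long Stalls in Sum-of-Absolute-Values Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives limits on how far the stability theorem for model predictive control based on sum-of-absolute-values (SOAV) optimization can be strengthened. We consider controllable continuous-time single-input plants with a nonsingular state matrix, and control alphabets that contain zero. For every $\alpha>0$ we construct such a plant, with a fixed horizon and sampling period, on which the exact closed loop stalls. From suitable initial states of size $\varepsilon$, it applies no input and stays at distance of order $\varepsilon$ from the origin for a time at least of order $\varepsilon^{-1/\alpha}$. Hence the loop need not be exponentially stable, and these plants share no polynomial decay rate that is uniform near the origin. We also give an explicit plant of each order $n$ divisible by four on which suitable measurement errors of size $\delta$ sustain an oscillation of amplitude of order $\delta^{2/n}$. This holds for horizons $T>2$ and sampling on a rational grid with gaps at most $T-2$. A local upper bound $O(\delta^{1/(n+1)})$ shows that the worst-case exponent has order $1/n$.

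## I. Introduction

A discrete-valued controller draws its input from a finite alphabet, which suits switched actuators and rate-limited networks. Ikeda, Nagahara and Ono [1] showed that such inputs can be computed by minimizing a convex *sum-of-absolute-values* (SOAV) cost. For the alphabet $\{0,\pm1\}$ this is $L^1$ optimal, or maximum hands-off, control [2]. They also used the optimal control in model predictive control (MPC), and proved Lyapunov stability when the plant is controllable and the alphabet contains $0$ [1, Theorem 7]. That theorem gives no convergence rate and no bound on the effect of errors.

Robustness has been studied since. The SOAV scheme with bounded noise is treated in [3], and a practically stable self-triggered scheme is given in [2]. Grimm et al. [4] showed that nonlinear MPC can have no robustness at all, whereas linear quadratic MPC with polyhedral constraints is robust. These results, however, do not say how slow or how sensitive SOAV MPC can be.

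It is also known that a one-norm cost may leave a predictive controller idle [5]. The closest observation is that of Oishi, Iwata and Nagahara [6, Section 6]: for a discrete-time integrator, an $\ell^1$ optimal input can be postponed indefinitely. That example, however, rests on non-uniqueness of the optimal input. Non-uniqueness cannot occur in the setting of [1] when the plant is *normal*, that is, controllable with a nonsingular state matrix.

We show that normality does not prevent long postponement. The alphabet is assumed throughout to contain $0$.

Our main result is Theorem 3. For every even $d$ there is a normal single-input plant for which, with horizon $22$, sampling period $2$ and exact measurements, the controller is idle at distance of order $\varepsilon$ from the origin for a time of order $\varepsilon^{1-d}$. The worst-case decay over any neighborhood of the origin is therefore no faster than $t^{-1/(d-1)}$. The initial state depends on $\varepsilon$, and the order of the plant grows with $d$.

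The construction starts from an explicit bank of oscillators of order $n=2d$. For this plant, with a long enough horizon and sampling on a rational grid, measurement errors of size $\delta$ can keep the controller idle forever at distance of order $\delta^{2/n}$ (Theorem 1). A Lyapunov argument shows that the exponent is best possible up to a factor $2+2/n$ (Theorem 2). We then enlarge the plant so that it produces the perturbation internally. We know of no earlier lower bounds of either kind for normal plants.

We use the classical view of minimum-fuel control as a moment problem [7], [8], and the maximally flat response from filter design [9].

Section II fixes notation, and Section III states the control problem. Section IV treats measurement errors, and Section V proves the main result. Section VI works out a fourth-order example, and Section VII concludes. The lemmas are proved in the appendices.

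## II. Mathematical Preliminaries

We write $m$ for Lebesgue measure and $1_E$ for the indicator of a set $E$. Controls that agree almost everywhere are identified. The letters $c$ and $C$ denote positive constants that may change from line to line but do not depend on $\varepsilon$, $\delta$, $k$ or $t$. The dead-zone function $\operatorname{dez}(y)$ equals $\operatorname{sgn}y$ if $|y|>1$, and $0$ otherwise.

A *mode space* is a finite-dimensional real space $Q$ of smooth functions on $\mathbb R$ that is closed under differentiation and contains no nonzero constant. It is the solution space of a constant-coefficient differential equation of order $\dim Q$. Hence it is translation invariant, its elements are entire, and each element is determined by its derivatives of order less than $\dim Q$ at one point.

The dual space is $Q^*$, with pairing $\langle x,q\rangle$, and $\mathrm{ev}_s\in Q^*$ is evaluation at $s$. Norms on these spaces are fixed arbitrarily. A compactly supported integrable function $v$ defines $[v]\in Q^*$ by
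$$\langle[v],q\rangle\triangleq\int v(t)q(t)\,dt .$$

Let $\mathcal E(H,\nu)$ be the span of $\cos(2\pi kt/H)$ and $\sin(2\pi kt/H)$ for $1\le k\le\nu$. For large $\nu$, finitely many derivatives can be prescribed in $\mathcal E(H,\nu)$ at finitely many points that are distinct modulo $H$. To see this, take a trigonometric interpolant and cancel its mean with a nonnegative trigonometric polynomial that vanishes to high order at those points.

An entire function $h$ vanishes at $z_1,\dots,z_k$, counted with multiplicity, if and only if the divided differences $h[z_1,\dots,z_j]$, $1\le j\le k$, vanish. These are continuous in the nodes, and equal $h^{(j-1)}(t)/(j-1)!$ when all nodes equal $t$.

Finally, we recall the Turán–Nazarov inequality [10]. Let $g$ solve a constant-coefficient linear equation of order $n+1$ with characteristic roots $\mu_j$. If $I$ is a bounded interval and $E\subset I$ has positive measure, then
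$$\sup_I|g|\le e^{m(I)\max_j|\operatorname{Re}\mu_j|}\Bigl(\frac{C_0\,m(I)}{m(E)}\Bigr)^{n}\sup_E|g| \tag{1}$$
with an absolute constant $C_0$. The case of repeated roots follows from that of simple roots by continuity.

## III. Model Predictive SOAV Control Problem

### A. Formulation

Consider a normal plant
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R .$$
Fix an alphabet $\{\pm U_1,\dots,\pm U_N\}$ with $0=U_1<\dots<U_N=1$, and positive weights $w_i$ with sum one. Put
$$L(u)\triangleq\sum_{i=1}^Nw_i\bigl(|u-U_i|+|u+U_i|\bigr).$$

**Problem 1 (SOAV optimal control).** Given $\xi\in\mathbb R^n$, minimize $\int_0^TL(u(t))\,dt$ subject to $x(0)=\xi$, $x(T)=0$ and $\|u\|_\infty\le1$.

The set $\mathcal R$ of states for which this problem is feasible is a neighborhood of the origin. On $\mathcal R$ the optimal control exists, takes values in the alphabet, and is unique [1, Theorems 1, 2 and 4].

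Let $0=t_0<t_1<\cdots$ be sampling instants with $\tau\le t_{k+1}-t_k\le T$ for some $\tau>0$. At time $t_k$ the controller solves Problem 1 for the measured state
$$\hat x_k=x(t_k)+e_k$$
and applies the solution until $t_{k+1}$. The scheme of [1] is the case $e_k=0$.

### B. Plants and Switching Functions

It is convenient to specify a plant through its switching functions. Put $U\triangleq U_2$. Given a mode space $Q$ and a *window* $I=[t^-,t^-+T]$, take $Q^*$ as the state space and define
$$\langle Ax,q\rangle\triangleq-\langle x,\dot q\rangle,\qquad B\triangleq-\mathrm{ev}_{t^-}/U .$$
Then
$$\langle e^{At}x,q\rangle=\langle x,q(\cdot-t)\rangle,\qquad e^{At}[v]=[v(\cdot+t)]. \tag{2}$$

The map $A$ is nonsingular because $Q$ contains no nonzero constant. The pair is controllable because no nonzero element of $Q$ vanishes on an interval. Controllable single-input pairs with the same characteristic polynomial are similar. Hence every normal plant has this form, and up to coordinates it depends only on $Q$.

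A *plan* is a function $v$ supported in $I$ with $|v|\le1/U$. It represents the control $u(t)=Uv(t^-+t)$. By (2), this control steers $\xi$ to the origin at time $T$ exactly when $[v]=\xi$. Up to an increasing affine transformation, its cost is
$$\int_I\ell(v(t))\,dt,\qquad \ell(y)\triangleq\frac{L(Uy)-L(0)}{2w_1U}.$$
The function $\ell$ is even, convex and piecewise linear. It equals $|y|$ for $|y|\le1$, and has slope at least $1+w_2/w_1$ for $y>1$.

**Lemma 1.** *If $q\in Q$ and $|q|<1+w_2/w_1$ on $I$, then $v=1_I\operatorname{dez}q$ is the unique optimal plan for the state $[v]$.*

*Proof:* See Appendix A.

## IV. Sensitivity to Measurement Errors

### A. Idle States

Fix an even integer $d\ge2$, and define
$$
\begin{aligned}
\mathcal G&\triangleq\operatorname{span}\{\cos k\pi t,\ \sin k\pi t:\ k=1,3,\dots,d-1\},\\
\mathcal F&\triangleq\operatorname{span}\{2^t\cos k\pi t,\ 2^t\sin k\pi t:\ k=2,4,\dots,d\}.
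\end{aligned}
$$
Both are mode spaces of dimension $d$. The plant of $Q_1\triangleq\mathcal G\oplus\mathcal F$ has order $2d$ and eigenvalues
$$\pm k\pi\mathrm i\quad(k=1,3,\dots,d-1),\qquad-\ln2\pm k\pi\mathrm i\quad(k=2,4,\dots,d). \tag{3}$$

A unit shift multiplies elements of $\mathcal G$ by $-1$ and elements of $\mathcal F$ by $2$. Therefore
$$q(t)=\tfrac12\bigl(q(t+2)-q(t+1)\bigr),\qquad q\in Q_1. \tag{4}$$
By this identity, $|q|$ can exceed $1$ near two consecutive integers and nowhere earlier, provided that it does so at different phases near the two integers.

We perturb the maximally flat function [9]
$$P(t)\triangleq1-2\,\frac{\int_0^t\sin^{d-1}\pi s\,ds}{\int_0^1\sin^{d-1}\pi s\,ds}.$$
Since $\dot P\in\mathcal G$ and $P(0)+P(1)=0$, we have $P\in\mathcal G$. Also $|P|\le1$, with equality exactly at the integers, and $P$ vanishes at the half-integers. Near the origin,
$$1-P(t)=\kappa t^d+O(t^{d+1}),\qquad\kappa>0 .$$

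Let $\theta$ be a vector of numbers $\theta_{j,1}<\dots<\theta_{j,d}$, $j=1,2$. Put
$$\Pi_j(s)\triangleq\prod_{i=1}^d(s-\theta_{j,i}),\qquad\phi_j\triangleq1_{\{\Pi_j<0\}} .$$
Thus $\phi_j$ is a cluster of $d/2$ pulses.

**Lemma 2.** *There is a vector $\theta=\theta^0$ for which*
$$\int(2\phi_2-\phi_1)(s)\,s^k\,ds=0,\qquad k=0,\dots,d-2, \tag{5}$$
$$\Pi_1+\Pi_2>0\quad\text{and}\quad3\Pi_1+\Pi_2>0\quad\text{on }\mathbb R. \tag{6}$$

*Proof:* See Appendix B.

We compress these clusters to width of order $\varepsilon$ and place them at $t=1$ and $t=2$. Condition (5) makes their effect on the damped modes as small as $\varepsilon^d$. Condition (6) keeps the switching function inside the dead zone at all earlier times.

**Lemma 3.** *There are numbers $X\ge2\lambda_0>0$ and states $z,b,\zeta_\varepsilon\in Q_1^*$, with $z$ and $b$ independent of $\varepsilon$, that have the following properties.*

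1. *The states $z$ and $\zeta_\varepsilon$ vanish on $\mathcal F$, and $b$ vanishes on $\mathcal G$. Moreover, $\langle z,P\rangle=1$, $\langle\zeta_\varepsilon,P\rangle=X\varepsilon$ and $\|\zeta_\varepsilon\|=O(\varepsilon)$.*
2. *Fix $\eta\in(0,1/4]$. For all small $\varepsilon>0$ and all $\lambda\in[0,\lambda_0]$, there is $q\in Q_1$ such that $v=1_{(-\infty,3-\eta]}\operatorname{dez}q$ is supported in $[1-\eta,2+\eta]$ and*
$$[v]=\zeta_\varepsilon-\lambda\varepsilon z+\varepsilon^db. \tag{7}$$
*As $\varepsilon\to0$, we have $q\to P$ uniformly in $\lambda$.*

*Proof:* See Appendix C.

From (2) and statement 1, we have
$$e^A\zeta_\varepsilon=-\zeta_\varepsilon,\qquad e^Az=-z,\qquad e^{2A}b=b/4. \tag{8}$$

### B. Lower Bound

**Theorem 1 (sustained oscillation).** *Let $n=2d$ with $d$ even, and let $(A,B)$ be controllable with eigenvalues (3). Fix $T>2$ and a positive integer $M$. Assume that $Mt_k\in\mathbb Z$ and $t_{k+1}-t_k\le T-2$ for all $k$. Then, for all small $\delta>0$, there are an initial state and errors $\|e_k\|\le\delta$ for which*
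$$u(t)=0,\qquad c\,\delta^{2/n}\le\|x(t)\|\le C\delta^{2/n},\qquad t\ge0 .$$
*If all $t_k$ are even integers, then $e_k$ can be taken constant.*

*Proof:* Put $\eta=1/(4M)$ and use the window $I=[2+2\eta-T,\,2+2\eta]$. Take $q$ and $v$ from Lemma 3 with $\lambda=0$, and let $x(0)=\zeta_\varepsilon$.

Write $t_k=j+s$ with $j\in\mathbb Z$ and $0\le s\le1-1/M$, and choose
$$e_k=(-1)^j\varepsilon^de^{As}b .$$
Suppose that no input has been applied before $t_k$. Then (2), (7) and (8) give
$$\hat x_k=(-1)^je^{As}(\zeta_\varepsilon+\varepsilon^db)=[(-1)^jv(\cdot+s)] .$$

The right end of $I+s$ lies in $[2+2\eta,3-2\eta]$. Hence the support of $v$ lies in the last two time units of $I+s$, and
$$(-1)^jv(\cdot+s)=1_I\operatorname{dez}\bigl((-1)^jq(\cdot+s)\bigr).$$
For small $\varepsilon$, Lemma 1 shows that this is the optimal plan. It vanishes during its first $T-2$ time units, so no input is applied before $t_{k+1}$.

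By induction, $x(t)=e^{At}\zeta_\varepsilon$ for all $t\ge0$. This motion has period $2$, and its norm lies between $c\varepsilon$ and $C\varepsilon$. Since $\|e_k\|\le C\varepsilon^d$, we may take $\varepsilon=c\delta^{1/d}$. If every $t_k$ is even, then $e_k=\varepsilon^db$. ∎

The theorem also applies to inexact optimization. Regard the plan above as an approximate solution for the true state $x(t_k)$. It misses the terminal constraint by $O(\delta)$. Its cost is within $O(\delta)$ of the optimal value, because the convex value function is Lipschitz near the origin. A solver that guarantees only these two tolerances therefore does not exclude a permanent oscillation of size $\delta^{2/n}$.

### C. Upper Bound

The next theorem calibrates the exponent in Theorem 1.

**Theorem 2 (local error bound).** *Fix a normal plant of order $n$ and numbers $0<\tau\le T$. If $\|x(0)\|$ and $\delta\ge0$ are small enough and $\|e_k\|\le\delta$, then every optimization is feasible and*
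$$\limsup_{t\to\infty}\|x(t)\|\le C\delta^{1/(n+1)} .$$

*Proof:* Take $I=[0,T]$, and let $W(\xi)$ be the least value of $\int\ell(v)$ over plans with $[v]=\xi$. This function is convex and finite near the origin. On a small ball $\mathcal B$ about the origin it has bounded subgradients [11, Theorems 23.4 and 24.7], and $c\|\xi\|\le W(\xi)\le C\|\xi\|$.

Let $v$ be optimal for $\xi\in\mathcal B$, and let $q\in Q$ be a subgradient at $\xi$. Then $v$ minimizes $\int(\ell(v)-qv)$ over all plans, and hence minimizes the integrand almost everywhere. Let $S$ be the finite set of slopes of $\ell$. For every plan $\bar v$, we obtain
$$\int\ell(\bar v)-W(\xi)-\langle[\bar v]-\xi,q\rangle\ge\int_I\operatorname{dist}(q,S)\,|\bar v-v| . \tag{9}$$

Each $s\in S$ is a nonzero constant, so $\sup_I|q-s|\ge c$. Applying (1) to $q-s$ gives
$$m\{t\in I:\operatorname{dist}(q(t),S)\le\eta\}\le C\eta^{1/n}.$$
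The right side of (9) is thus at least $\eta(\|\bar v-v\|_1-C\eta^{1/n})$ for every $\eta>0$. A suitable choice of $\eta$ makes this at least $c\|\bar v-v\|_1^{n+1}$.

Let $v_k$ be the plan at time $t_k$, and let $\alpha_k$ be the cost of its applied part. Let $\bar v_k$ be its remainder, shifted to start at $0$ and extended by zero. Put $\beta_k=\|\bar v_k-v_{k+1}\|_1$ and $W_k=W(\hat x_k)$. Since $\hat x_{k+1}=[\bar v_k]+O(\delta)$, inequality (9) yields
$$W_{k+1}\le W_k-\alpha_k-c\beta_k^{n+1}+C\delta \tag{10}$$
as long as the measured states lie in $\mathcal B$.

Within $\nu=\lceil T/\tau\rceil$ steps, every part of $v_k$ is either applied or revised. The triangle inequality therefore gives
$$cW_k\le\|v_k\|_1\le\sum_{j=k}^{k+\nu-1}(\alpha_j+\beta_j).$$
The numbers $\alpha_j$ are bounded, so summing (10) gives
$$W_{k+\nu}\le W_k-cW_k^{n+1}+C\delta . \tag{11}$$

By (10), (11) and induction, $W_k\le W_0+C\delta^{1/(n+1)}$. Together with $\|\hat x_{k+1}\|\le C(W_k+\delta)$, this keeps the measured states in $\mathcal B$. The same two inequalities give $\limsup_kW_k\le C\delta^{1/(n+1)}$. Finally, $\|x(t)\|\le C(W_k+\delta)$ on $[t_k,t_{k+1}]$. ∎

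## V. Stalling with Exact Measurements

We now remove the measurement error. By (8), the term $\varepsilon^db$ in (7) decays under free motion, so it must be replenished at every step. We enlarge the plant twice. After the enlargements, the plan can hold a fixed reserve of short pulses whose postponement has exactly this effect.

### A. Doubling the Window

A smooth function $q$ is a *profile* on a compact interval if $|q|\le1$ there, with equality only at finitely many interior points, at each of which $1-|q|$ has a zero of finite order. These points are its *contacts*. The *sign* of a contact is the value of $q$ there.

For $H>0$, put
$$\Delta_Hq(t)\triangleq\tfrac12\bigl(q(t)-q(t+H)\bigr).$$
If mode spaces satisfy $\Delta_H\tilde Q=Q$, define $\iota:Q^*\to\tilde Q^*$ by $\langle\iota x,\tilde q\rangle\triangleq2\langle x,\Delta_H\tilde q\rangle$. This map commutes with free motion, and
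$$\iota[v]=[v-v(\cdot-H)]. \tag{12}$$

**Lemma 4.** *Let $q_*\in Q$ be a profile on $I=[t^-,t^+]$, and let $H\ge t^+-t^-$. Let $\tilde q_*\in\tilde Q$ be a profile on $\tilde I=[t^-,t^++H]$, where $\Delta_H\tilde Q=Q$ and $\Delta_H\tilde q_*=q_*$. Assume the following.*

1. *Each contact $t$ of $q_*$ gives contacts $t$ and $t+H$ of $\tilde q_*$ of the same order. The remaining contacts $s_i'$ of $\tilde q_*$, if any, have order two and signs $\sigma_i'$.*
2. *The space $\tilde Q$ contains a space $E$ of $H$-periodic functions in which the following data can be prescribed simultaneously: the derivatives of order less than $k$ at each contact of $q_*$ of order $k$, and the value and first derivative at each $s_i'$.*

*Then, for $q\in Q$ close to $q_*$ and small $l_i>0$, there is $\tilde q\in\tilde Q$ such that*
$$1_{\tilde I}\operatorname{dez}\tilde q=v-v(\cdot-H)+\sum_i\sigma_i'1_{[s_i',\,s_i'+l_i]},\qquad v=1_I\operatorname{dez}q .$$
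*Moreover, $\tilde q\to\tilde q_*$ as $q\to q_*$ and $l_i\to0$.*

*Proof:* See Appendix D.

### B. First Enlargement

The function $P$ is a profile on $I_1=[-5/2,5/2]$, with contacts of order $d$ at $-2,\dots,2$. Fix $E_1=\mathcal E(5,\nu)$, with $\nu$ so large that derivatives of order less than $d$ can be prescribed at these points.

Let $\mathcal H$ be the space of $1$-periodic trigonometric polynomials of degree at most $d/2$. Choose $\vartheta>0$ so small that
$$a(t)\triangleq\vartheta\sin^d\pi t\le\tfrac12\bigl(1-|P(t)|\bigr)\quad\text{for all }t .$$
Note that $a\in\mathcal H$. For an integer $K>d/2$, define
$$
\begin{aligned}
q_2&\triangleq P+a\cos2\pi Kt,\\
Q_2&\triangleq Q_1+E_1+\mathcal H\cos2\pi Kt+\mathcal H\sin2\pi Kt .
\end{aligned}
$$

Then $Q_2$ is a mode space with $\Delta_5Q_2=Q_1$ and $\Delta_5q_2=P$. The function $q_2$ has period $2$ and mean zero. It is a profile on $I_2=[-5/2,15/2]$, with contacts of order $d$ at the integers and no others. Hence Lemma 4 applies with $H=5$. Write $\iota_1:Q_1^*\to Q_2^*$ for the associated map.

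The reserve pulses will have to follow the sign of $q_2$. The oscillating term makes this restriction harmless.

**Lemma 5.** *Let $K$ be large enough, and let $x\in Q_2^*$ satisfy $\langle x,q_2\rangle>0$. Then there are finitely many distinct points $s_i\in(6,7)$ with $\sigma_i\triangleq\operatorname{sgn}q_2(s_i)\ne0$ that have the following property. For all small $\rho>0$ there are lengths $0<l_i=O(\rho)$ such that*
$$\psi\triangleq\sum_i\sigma_i1_{[s_i,\,s_i+l_i]}\quad\text{satisfies}\quad[\psi]=\rho x\ \text{ in }Q_2^* .$$

*Proof:* See Appendix E.

Fix such a $K$, and apply the lemma to
$$x=\iota_1\bigl(z-\tfrac34b\bigr). \tag{13}$$
This is allowed because $\langle x,q_2\rangle=2\langle z-\frac34b,P\rangle=2$. The points $s_i$ and signs $\sigma_i$ are fixed from now on.

### C. Second Enlargement

The second enlargement creates contacts at which the reserve can be stored.

**Lemma 6.** *There are a mode space $Q_3$ and a profile $q_3\in Q_3$ on $I_3=[-5/2,39/2]$ that satisfy the hypotheses of Lemma 4 with $Q=Q_2$, $q_*=q_2$, $I=I_2$ and $H=12$. The remaining contacts are the points $s_i+2j$, $j=1,\dots,6$, with signs $-\sigma_i$. The plant of $Q_3$ has no eigenvalue with positive real part.*

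*Proof:* See Appendix F.

Write $\iota_2:Q_2^*\to Q_3^*$ for the associated map, and put $\iota=\iota_2\iota_1$. We can now prove the main result.

**Theorem 3 (stalling).** *For every even $d\ge2$ there is a normal single-input plant, having no eigenvalue with positive real part, with the following property. Let $T=22$, $t_k=2k$ and $e_k=0$. For any alphabet containing $0$, any positive weights and all small $\varepsilon>0$, there is an initial state for which*
$$u(t)=0,\qquad c\varepsilon\le\|x(t)\|\le C\varepsilon,\qquad0\le t\le c\,\varepsilon^{1-d}. \tag{14}$$
*Consequently, for every neighborhood $\mathcal N\subset\mathcal R$ of the origin and all large $t$,*
$$\sup_{x(0)\in\mathcal N}\|x(t)\|\ge c\,t^{-1/(d-1)}. \tag{15}$$
*In particular, the origin is not locally exponentially stable.*

*Proof:* Take the plant of $Q_3$ with the window $I_3$, which has length $22$. Let $\psi$ be given by Lemma 5 for the state (13) and $\rho=\varepsilon^d$. Define the reserve
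$$r\triangleq-\sum_{j=1}^6\psi(\cdot-2j).$$
The sum telescopes under a shift by $2$. By (2), (12) and (13), we have in $Q_3^*$
$$e^{2A}[r]-[r]=-[\psi-\psi(\cdot-12)]=-\varepsilon^d\iota\bigl(z-\tfrac34b\bigr). \tag{16}$$

Define
$$x_k\triangleq\iota\bigl(\zeta_\varepsilon-k\varepsilon^dz+\varepsilon^db\bigr)+[r].$$
Free motion for two time units removes $\frac34\varepsilon^d\iota b$ from the first term by (8), and (16) restores it. Thus
$$e^{2A}x_k=x_{k+1}. \tag{17}$$

Let $0\le k\le\lambda_0\varepsilon^{1-d}$. Lemma 3, with $\eta=1/4$ and $\lambda=k\varepsilon^{d-1}$, gives $q\in Q_1$ close to $P$ and $v=1_{I_1}\operatorname{dez}q$ with
$$[v]=\zeta_\varepsilon-k\varepsilon^dz+\varepsilon^db .$$
Apply Lemma 4 first with $H=5$, and then with $H=12$ and the pulse lengths of $r$. This gives $\hat q\in Q_3$ such that
$$\hat v\triangleq1_{I_3}\operatorname{dez}\hat q=v-v(\cdot-5)-v(\cdot-12)+v(\cdot-17)+r .$$
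Moreover, $\hat q\to q_3$ as $\varepsilon\to0$, uniformly in $k$.

By (12), we have $[\hat v]=x_k$. For small $\varepsilon$, Lemma 1 shows that $\hat v$ is the unique optimal plan for $x_k$. It vanishes on $[-5/2,3/4)$, which covers the first sampling period. The controller therefore applies no input at $x_k$, and by (17) the next sampled state is $x_{k+1}$. Starting from $x(0)=x_0$, the controller is idle at least until time $2\lambda_0\varepsilon^{1-d}$.

For these $k$ we have $\|x_k\|\le C\varepsilon$. Also $\Delta_5\Delta_{12}q_3=P$ and $\|r\|_1=O(\varepsilon^d)$, so
$$\langle x_k,q_3\rangle=4\varepsilon(X-k\varepsilon^{d-1})+O(\varepsilon^d)\ge2X\varepsilon-O(\varepsilon^d).$$
Hence $\|x_k\|\ge c\varepsilon$. Free motion over one sampling period changes norms by a bounded factor, and (14) follows.

For (15), choose $\varepsilon$ so that $t=c\varepsilon^{1-d}$. The corresponding initial state lies in $\mathcal N$ when $t$ is large. ∎

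Theorem 2 with $\delta=0$ shows that these trajectories do converge in the end. The obstruction is therefore to the rate alone. Inequality (11) also shows that a stall as in (14) lasts at most $O(\varepsilon^{-n})$, so the order $n$ must grow with $d$.

## VI. Example

We illustrate Section IV with $d=2$. The plant has eigenvalues $\pm\pi\mathrm i$ and $-\ln2\pm2\pi\mathrm i$, and $P(t)=\cos\pi t$. Take
$$\phi_1=1_{(0,1/4)},\qquad\phi_2=1_{(1,9/8)} .$$
Then (5) holds, and
$$\Pi_1+\Pi_2=2s^2-\tfrac{19}8s+\tfrac98,\qquad3\Pi_1+\Pi_2=4s^2-\tfrac{23}8s+\tfrac98 .$$
Both discriminants are negative, so (6) holds.

To leading order, the plan consists of a negative pulse of width $\varepsilon/4$ starting at $t=1$ and a positive pulse of width $\varepsilon/8$ starting at $t=2+\varepsilon$. Together they would remove an undamped oscillation of size $3\varepsilon/8$. Their effects on the damped mode cancel to first order, and the remainder is of order $\varepsilon^2$.

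Now let $T\ge4$ and $t_k=2k$. If the sensor reports this remainder as a constant bias, then the controller computes the same two pulses at every sampling instant and never applies them. A bias of size $\delta$ thus sustains an oscillation of order $\sqrt\delta$.

## VII. Conclusion

For normal single-input plants and alphabets containing zero, Lyapunov stability of SOAV MPC cannot be strengthened to exponential stability. Nor can it be strengthened to a uniform local decay estimate $Ct^{-\alpha}$ with $\alpha$ independent of the plant. The worst-case local response to measurement errors is Hölder continuous, with an exponent between $1/(n+1)$ and $2/n$ when $4$ divides $n$. Both conclusions include maximum hands-off MPC.

The examples are specially tuned, and they concern the continuous-time optimization without discretization. The bound (15) is a worst case over initial states, and we have not exhibited a single trajectory with this decay. We have also not estimated the order of the plant in Theorem 3. These two questions, and the exact error exponent, are left open.

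## Appendix A. Proof of Lemma 1

Since $Q$ contains no nonzero constant, $|q|=1$ at only finitely many points of $I$. At every other point, $\operatorname{dez}q(t)$ is the unique minimizer of $\ell(y)-q(t)y$ over $|y|\le1/U$. If a plan $\bar v$ satisfies $[\bar v]=[v]$, then $\int q\bar v=\int qv$. Hence $\int\ell(\bar v)\ge\int\ell(v)$, with equality only if $\bar v=v$ almost everywhere. ∎

## Appendix B. Proof of Lemma 2

Consider the intervals $(i,i+l_i)$ for $i=0,\dots,d-1$. Assign those with even $i$ to $\phi_1$ and those with odd $i$ to $\phi_2$. Put $\gamma_i=-1$ for even $i$ and $\gamma_i=2$ for odd $i$. Condition (5) reads
$$\sum_i\gamma_i\int_i^{i+l_i}s^k\,ds=0,\qquad k=0,\dots,d-2 .$$

At $l=0$, the Jacobian $(\gamma_ii^k)$ has rank $d-1$. A finite difference of order $d-1$ annihilates polynomials of degree at most $d-2$. The kernel is therefore spanned by the positive vector with entries $\binom{d-1}{i}/|\gamma_i|$. By the implicit function theorem, there are arbitrarily small solutions with all $l_i>0$.

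As $l\to0$, the polynomials $\Pi_1$ and $\Pi_2$ tend to $\prod_{i\text{ even}}(s-i)^2$ and $\prod_{i\text{ odd}}(s-i)^2$. These are nonnegative and have no common zero, so they satisfy (6). Positivity on $\mathbb R$ is an open condition on polynomials with a fixed positive leading coefficient. Hence (6) holds for small $l$. ∎

## Appendix C. Proof of Lemma 3

Let $\Theta$ be a compact neighborhood of $\theta^0$ on which the endpoints remain ordered and (6) holds. By compactness, there is $\gamma\in(0,1)$ such that
$$\mu\Pi_1+\Pi_2\ge\gamma\bigl(\mu|\Pi_1|+|\Pi_2|\bigr)\quad\text{on }\mathbb R,\qquad\mu\in\{1,3\},\ \theta\in\Theta . \tag{18}$$
For $\theta\in\Theta$, put
$$v(t)=-\phi_1\Bigl(\frac{t-1}\varepsilon\Bigr)+\phi_2\Bigl(\frac{t-2}\varepsilon\Bigr). \tag{19}$$

*The switching function.* For $q\in Q_1$, write $y_j(s)=1-(-1)^jq(j+s)$. We impose the $2d$ conditions
$$y_j(\varepsilon\theta_{j,i})=0,\qquad j=1,2,\quad i=1,\dots,d .$$
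In divided differences, this is a square linear system for $q$ that is continuous in $(\varepsilon,\theta)$. At $\varepsilon=0$ it prescribes the derivatives of order less than $d$ at $t=1$ and $t=2$, and $P$ is a solution.

The limiting system is nonsingular. Indeed, suppose that $g+f$, with $g\in\mathcal G$ and $f\in\mathcal F$, vanishes to order $d$ at both points. Then $-g+2f$ and $g+4f$ vanish to order $d$ at the origin. So do $g$ and $f$, and hence $g=f=0$. It follows that a solution $q$ exists for small $\varepsilon$ and tends to $P$ uniformly on $\Theta$.

The interpolation remainder formula gives
$$y_j(s)=\varepsilon^d\,\Pi_j(s/\varepsilon)\,\kappa_j(s),\qquad j=1,2 .$$
Here $\kappa_j(s)$ is a value of $y_j^{(d)}/d!$ on the convex hull of $s$ and the nodes. We can therefore fix $s_0\in(0,\eta)$ such that $|\kappa_j(s)-\kappa|<\gamma\kappa$ for $|s|\le s_0$ and all small $\varepsilon$. On this interval, $y_1$ and $y_2$ have the signs of $\Pi_1(s/\varepsilon)$ and $\Pi_2(s/\varepsilon)$.

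By (4), we have
$$y_0=\tfrac12(y_1+y_2),\qquad y_{-1}=\tfrac14(3y_1+y_2).$$
Both are positive for $|s|\le s_0$ by (18).

On $[-3/2,3-\eta]$, outside the $s_0$-neighborhoods of the integers, $|q|<1$ because $q\to P$. Inside the neighborhood of $j$, we have $(-1)^jq>-1$ for the same reason. Thus $\operatorname{dez}q$ equals (19) on $[-3/2,3-\eta]$. In particular $|q|<1$ on $[-3/2,1/2]$, and (4) extends this inequality to all $t\le1/2$.

*The state.* Choose bases $g_k$ of $\mathcal G$ and $f_k$ of $\mathcal F$, $0\le k<d$, whose elements equal $t^k+O(t^d)$ at the origin. Note that $g_0=P$. From (19),
$$
\begin{aligned}
X_k&\triangleq\varepsilon^{-k-1}\langle[v],g_k\rangle=\int(\phi_1+\phi_2)(s)\,\varepsilon^{-k}g_k(\varepsilon s)\,ds,\\
Y_k&\triangleq\varepsilon^{-k-1}\langle[v],f_k\rangle=2\int(2\phi_2-\phi_1)(s)\,\varepsilon^{-k}f_k(\varepsilon s)\,ds .
\end{aligned}
$$

These expressions extend smoothly to $\varepsilon=0$. There they are invertible linear combinations of the moments of $\phi_1$ and $\phi_2$ of order less than $d$. The Jacobian of the moments of $\phi_j$ with respect to its endpoints is a Vandermonde matrix, up to the signs of its columns. Hence the Jacobian of $(X_k,Y_k)_k$ in $\theta$ is nonsingular at $(0,\theta^0)$.

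Let $X_k^0$ and $Y_k^0$ be the values at this point. Then $X\triangleq X_0^0>0$, and (5) gives $Y_k^0=0$ for $k\le d-2$. By the implicit function theorem, there is $\lambda_0\in(0,X/2]$ with the following property. For small $\varepsilon$ and $0\le\lambda\le\lambda_0$, some $\theta\in\Theta$ gives $X_0=X-\lambda$ and leaves all other coordinates at their values $X_k^0$ and $Y_k^0$.

Now define
$$\langle\zeta_\varepsilon,g_k\rangle=\varepsilon^{k+1}X_k^0,\qquad\langle z,g_k\rangle=g_k(0),\qquad\langle b,f_k\rangle=Y_k^0,$$
and let each state vanish on the other summand of $Q_1$. Then statement 1 and (7) hold. ∎

## Appendix D. Proof of Lemma 4

Let $t$ be a contact of $q_*$ of order $k$ and sign $\sigma$. Since $\Delta_H\tilde q_*=q_*$ and $|\tilde q_*|\le1$, we have $\tilde q_*(t)=\sigma$ and $\tilde q_*(t+H)=-\sigma$. Choose a small closed complex disc about $t$ in which
$$q_*-\sigma,\qquad\tilde q_*-\sigma,\qquad-\tilde q_*(\cdot+H)-\sigma$$
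have no other zero. By Rouché's theorem, $q-\sigma$ has exactly $k$ zeros in this disc, and they tend to $t$ as $q\to q_*$.

Let $R:Q\to\tilde Q$ be a linear right inverse of $\Delta_H$. We seek
$$\tilde q=\tilde q_*+R(q-q_*)+h,\qquad h\in E,$$
so that $\Delta_H\tilde q=q$. We require that $\tilde q-q$ vanish, with multiplicity, at the $k$ zeros in each disc. We also require $\tilde q(s_i')=\tilde q(s_i'+l_i)=\sigma_i'$ for each $i$.

In divided differences, these are linear equations for $h$. Their coefficients tend to those of the surjective system in assumption 2. Their right sides tend to zero by assumption 1. Hence there is a solution $h\to0$ in the complexification of $E$. The nodes are symmetric under conjugation, so $h$ may be replaced by its real part.

Since $\tilde q(\cdot+H)+q=\tilde q-q$, the three functions
$$q-\sigma,\qquad\tilde q-\sigma,\qquad-\tilde q(\cdot+H)-\sigma$$
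share the $k$ zeros in the disc. By Rouché's theorem, they have no others there. All three have sign $-\sigma$ at the ends of the real diameter, so they have the same sign along it. Consequently
$$\operatorname{dez}\tilde q=\operatorname{dez}q=-\operatorname{dez}\tilde q(\cdot+H)$$
on this diameter.

Near $s_i'$, the function $\sigma_i'\tilde q-1$ is strictly concave and vanishes at $s_i'$ and $s_i'+l_i$. It is therefore positive exactly between them. Away from all contacts, $|q|<1$ on $I$ and $|\tilde q|<1$ on $\tilde I$ by uniform convergence. ∎

## Appendix E. Proof of Lemma 5

Since $P(13/2)=0<a(13/2)$, there is an open interval $J\subset(6,7)$ on which $|P|<a$. We claim that, for large $K$, every $h\in Q_2$ that vanishes at all sign changes of $q_2$ in $J$ is a multiple of $q_2$.

Suppose that this fails along a sequence $K\to\infty$. Write the exceptional functions as
$$h=h_0+h_1\cos2\pi Kt+h_2\sin2\pi Kt .$$
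The triple $(h_0,h_1,h_2)$ lies in the space $(Q_1+E_1)\times\mathcal H\times\mathcal H$, which does not depend on $K$. Fix an inner product on this space. After subtracting a multiple of $q_2$ and rescaling, we may take the triple to be a unit vector orthogonal to $(P,a,0)$. Pass to a convergent subsequence, and use the same letters for the limit.

Fix $t\in J$, and define $\varphi\in(0,\pi)$ by $\cos\varphi=-P(t)/a(t)$. The function $q_2$ changes sign between any two consecutive multiples of $1/(2K)$ in $J$. Two adjacent such intervals near $t$ give sign changes $t_K^\pm\to t$ with
$$\cos2\pi Kt_K^\pm\to\cos\varphi,\qquad\sin2\pi Kt_K^\pm\to\pm\sin\varphi .$$
In the limit, we obtain
$$h_0(t)+h_1(t)\cos\varphi\pm h_2(t)\sin\varphi=0 .$$
Thus $h_2=0$ and $ah_0=Ph_1$ on $J$, and hence on $\mathbb R$ by analyticity.

Since $P(0)=1$, the function $h_1$ vanishes to order at least $d$ at the origin. The space $\mathcal H$ is the solution space of an equation of order $d+1$, so $h_1$ is a multiple of $a$. The limiting triple is then a multiple of $(P,a,0)$. This contradiction proves the claim.

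Let $\mathcal C\subset Q_2^*$ be the convex cone generated by $\operatorname{sgn}q_2(s)\,\mathrm{ev}_s$, where $s\in J$ and $q_2(s)\ne0$. An element $h$ of its dual cone satisfies $hq_2\ge0$ on $J$, so it vanishes at the sign changes of $q_2$. By the claim, the dual cone is the ray through $q_2$. Hence the closure of $\mathcal C$ is the half-space $\{y:\langle y,q_2\rangle\ge0\}$, and $x$ is an interior point of $\mathcal C$.

Choose finitely many generators that span $Q_2^*$. Subtracting a small positive multiple of their sum from $x$ leaves a point of $\mathcal C$. We therefore have a finite representation
$$x=\sum_i\alpha_i\sigma_i\,\mathrm{ev}_{s_i},\qquad\alpha_i>0,$$
in which the $s_i$ are distinct and the $\mathrm{ev}_{s_i}$ span $Q_2^*$.

The smooth map $l\mapsto\sum_i\sigma_i\int_{s_i}^{s_i+l_i}\mathrm{ev}_s\,ds$ has a surjective derivative at $l=0$, which sends $(\alpha_i)$ to $x$. By the implicit function theorem, it takes the value $\rho x$ at a point with $l_i=\rho\alpha_i+O(\rho^2)$. These lengths are positive for small $\rho$. ∎

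## Appendix F. Proof of Lemma 6

*A smooth model.* Choose a smooth $2$-periodic function $\chi$ with values in $[0,1]$. Let it equal $1$ exactly at the points of the sets $s_i+2\mathbb Z$, with $\ddot\chi<0$ there. Let it be supported in a small neighborhood of these points, inside $(6,7)+2\mathbb Z$, on which $0<|q_2|<1$. Put $\beta=\chi\,(q_2-\operatorname{sgn}q_2)$, and define
$$q^\circ=q_2+\beta\ \text{ on }I_2,\qquad q^\circ=-q_2+\beta\ \text{ on }I_2+12 .$$
Then $\Delta_{12}q^\circ=q_2$ on $I_2$.

On the support of $\chi$ in $I_2$, we have
$$\operatorname{sgn}(q_2)\,q^\circ=|q_2|-\chi(1-|q_2|)\in(-1,1).$$
On $I_2+12$, we have
$$1-|q^\circ|=(1-\chi)(1-|q_2|).$$
The contacts of $q^\circ$ on these two intervals are therefore the integers, with order $d$, and the points $s_i+2j$ for $j=2,\dots,6$, with order two and sign $-\sigma_i$.

Extend $q^\circ$ smoothly across the gap $(15/2,19/2)$, keeping $|q^\circ|\le1$. Let its only contacts in the gap be the points $s_i+2$, with order two and sign $-\sigma_i$. The integral of such an extension over the gap can be given any value in $(-2,2)$.

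The function
$$h^\circ(t)\triangleq q^\circ(t)+tq_2(t)/6$$
satisfies $h^\circ(t+12)=h^\circ(t)$ on $I_2$. It therefore extends to a smooth $12$-periodic function.

We arrange that its mean is zero. Since $q_2$ has period $2$, mean zero and $|q_2|\le1$, the integral of $tq_2$ over any interval of length $2$ has absolute value at most $1$. Hence $tq_2/6$ contributes at most $1$ in absolute value to the integral of $h^\circ$ over $[-5/2,19/2]$. Also $\int_{I_2}q_2=0$, and $|\int_{I_2}\beta|<1$ if the support of $\chi$ is small. The integral over the gap can cancel these contributions.

*Approximation.* The points $-2,\dots,7$ and $s_i+2j$, $1\le j\le6$, are distinct modulo $12$. The Fourier partial sums of $h^\circ$ have mean zero and converge to it in $C^d$. Correct them within a fixed space $\mathcal E(12,\nu_0)$ so that their derivatives of order at most $d$ agree with those of $h^\circ$ at these points. The corrections tend to zero.

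For one of the corrected sums $h$, put
$$q_3(t)\triangleq h(t)-tq_2(t)/6 .$$
This function is arbitrarily close to $q^\circ$ in $C^d(I_3)$, and has the same derivatives up to order $d$ at every contact of $q^\circ$. By Taylor's theorem near the contacts and uniform convergence elsewhere, it is a profile with the same contacts, orders and signs once the approximation is close enough. Moreover, $\Delta_{12}q_3=q_2$ on $\mathbb R$.

*The mode space.* Let $Q_2^{\mathrm{per}}$ consist of the $12$-periodic elements of $Q_2$. Define
$$Q_3\triangleq Q_2+t\,Q_2^{\mathrm{per}}+\mathcal E(12,\nu),$$
where $\nu\ge\nu_0$ is so large that $h\in\mathcal E(12,\nu)$. This space contains $q_3$ and is closed under differentiation. All its exponents are nonzero, so it is a mode space. Assumption 2 of Lemma 4 holds with $E=\mathcal E(12,\nu)$.

The complexification of $Q_2$ is spanned by pure exponentials. The operator $\Delta_{12}$ multiplies $e^{\mu t}$ by $(1-e^{12\mu})/2$, and sends $tg$ to $-6g$ when $g$ is $12$-periodic. Hence $\Delta_{12}Q_3=Q_2$. Finally, every eigenvalue of the plant of $Q_3$ has real part $0$ or $-\ln2$. ∎
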